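\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ueq}{\overset{?}{=}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\co}[2]{\langle #1\rangle_{#2}}
\newcommand{\rulebox}[2]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}\textbf{#1}\par #2\end{minipage}}\par\medskip}

\title{Tight Bounds for Bounded ACh Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory ACh describes a homomorphism $h$ of an associative and commutative operator $+$. Unification modulo ACh is undecidable, and Eeralla and Lynch proposed to search only for unifiers whose $h$-height is at most a given number $\kappa$. We determine the complexity of this problem, with arbitrary free function symbols. Solvability is NP-complete if $\kappa$ is written in unary and NEXPTIME-complete if it is written in binary. Both lower bounds hold with one constant and a fixed number of variables. For a problem of size $n$, we compute a complete set of bounded unifiers in time $2^{2^{O(n^2(\kappa+1)^2)}}$. For $\kappa\ge1$, the worst-case number of unifiers needed matches this bound up to the constant in the top exponent. We also show that solvability remains decidable, and is NEXPTIME-complete for binary $\kappa$, if only the applications of $h$ directly above free symbols are bounded.
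\end{abstract}

\section{Introduction}

To unify two terms is to find a substitution that makes them equal. Whether this is possible depends on the laws of the function symbols. The equation $h(x)\ueq y+z$ has no solution if $h$ and $+$ are uninterpreted. If $h$ is a homomorphism of $+$, it has the solution $\{x\mapsto u+v,\ y\mapsto h(u),\ z\mapsto h(v)\}$.

Protocol analyzers use such laws to model cryptographic operations \cite{EMM}. Unification is decidable for one-sided distributivity \cite{TA}, of which the homomorphism law is the basic case. It is also decidable for an associative and commutative (AC) symbol: solvability is NP-complete \cite{KN1}, and computing a complete set of unifiers has doubly exponential complexity \cite{KN2}. For a homomorphism of an AC symbol (ACh), Narendran proved that unification is undecidable \cite{Nar}. Eeralla and Lynch \cite{EL} therefore introduced \emph{bounded ACh unification}, which asks for unifiers under which $h$ is nested at most $\kappa$ times. Their main result is an inference system for this problem, with theorems of termination, soundness and completeness. They do not bound its running time or the number of unifiers.

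Our goal is to find the exact cost of bounded ACh unification, and to see how much of the bound is needed for decidability. For problems of size $n$ with arbitrary free symbols, we prove the following.
\begin{enumerate}
\item A complete set of $\kappa$-bounded unifiers can be computed in time $2^{2^{O(n^2(\kappa+1)^2)}}$ (Theorems~\ref{thm:term}, \ref{thm:sound} and~\ref{thm:complete}). There are problems of size $6m+5$ for which every such set has at least $2^{2^{m^2\kappa^2/4}}-1$ members whenever $m\kappa\ge32$ (Theorem~\ref{thm:count}).
\item The existence of a $\kappa$-bounded unifier is NP-complete for unary $\kappa$ and NEXPTIME-complete for binary $\kappa$. In each case hardness holds for a fixed set of equations over $+$, $h$ and one constant, together with one input equation $x\ueq t$ with $t$ ground (Theorem~\ref{thm:main}). Without this restriction, NP-hardness is inherited from AC.
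\item Solvability stays decidable if we bound only the number of $h$'s applied directly to a term with a free root symbol, so that $h$ may be applied to variables without limit. This problem is also NEXPTIME-complete for binary $\kappa$ (Theorem~\ref{thm:weak}). It does not admit finite complete sets in general.
\end{enumerate}
The proofs use the definitions of \cite{EL}, but none of its theorems.

Our algorithm combines several known ideas. The translation into linear equations over $\N[X]$ goes back to Baader \cite{Baa} and Nutt \cite{Nutt}. Building unifiers from sets of minimal solutions is Stickel's method for AC \cite{Sti}, and norm bounds for minimal solutions are classical \cite{Pot}. Free symbols are handled by identification and ordering, as in \cite{BSch}. The third result uses the one-variable case of a positivity criterion of Einsiedler, Mouat and Tuncel \cite{EMT}; Dong \cite{Dong1} treats single equations.

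The main new construction is in the hardness proof. The undecidability results for linear systems in one indeterminate start from Hilbert's tenth problem \cite{Nar} or from two-counter machines \cite{LSZ}. For our purpose, the degree of a solution must be polynomial in the running time of a Turing machine. With two indeterminates a computation can be laid out on a grid, as Lohrey and Steinberg do \cite{LS}. We supply the missing second direction by a fixed linear system that multiplies a polynomial with coefficients $0$ and $1$ by an \emph{unknown} power of $X$, with only a linear increase in degree (Lemma~\ref{lem:shift}). One ingredient, arithmetic on exponents through congruences modulo powers of $X-1$, is known from \cite{Nar,Dong2}.

\section{Preliminary}

\subsection{Basic Notation}

We use the usual terminology of unification theory \cite{BSny}. Terms are built from variables, a binary symbol $+$, a unary symbol $h$, and \emph{free} symbols. Constants are free symbols of arity $0$. A \emph{problem} is a finite nonempty set $\Gamma$ of equations $s\ueq t$. Its \emph{size} $n$ is the number of occurrences of variables and function symbols in it.

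The coefficient of $X^i$ in a polynomial $P$ is $\co{P}{i}$. We write $P\le Q$ if $\co{P}{i}\le\co{Q}{i}$ for all $i$, and compare vectors of polynomials entry by entry. The degree of a vector is the largest degree of an entry.

\subsection{ACh Theory}

The theory ACh is generated by
\[
x+(y+z)\approx(x+y)+z,\qquad x+y\approx y+x,\qquad h(x+y)\approx h(x)+h(y).
\]
From now on, equality of terms means equality modulo ACh. A substitution $\theta$ is a \emph{unifier} of $\Gamma$ if $s\theta=t\theta$ for all $s\ueq t$ in $\Gamma$. It is an \emph{instance} of $\sigma$ on a set $W$ of variables if there is a substitution $\eta$ with $x\theta=x\sigma\eta$ for all $x\in W$.

\subsection{Normal Forms}

The rule $h(x+y)\to h(x)+h(y)$ is convergent modulo AC. An \emph{atom} is a variable or a term with a free root symbol, taken modulo ACh. Atoms of the second kind are \emph{rigid}. Every normal form is a nonempty sum of terms $h^i(a)$ with $a$ an atom. For $P\in\N[X]$, let $P\cdot a$ be the sum containing $\co{P}{i}$ copies of $h^i(a)$ for each $i$. Summands with $P=0$ are omitted. Then each term can be written as
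\[
t=\sum_a t[a]\cdot a,\qquad t[a]\in\N[X],
\]
and uniqueness of normal forms gives the following facts.
\begin{itemize}
\item[(N1)] $s=t$ iff $s[a]=t[a]$ for all atoms $a$. The coefficient families of terms are exactly the nonzero families with finite support.
\item[(N2)] $(s+t)[a]=s[a]+t[a]$, \ $h(t)[a]=X\,t[a]$, \ and $(t\eta)[a]=\sum_{a'}t[a']\,(a'\eta)[a]$.
\item[(N3)] Two rigid atoms are equal iff they have the same root symbol and equal arguments.
\end{itemize}
For a substitution $\theta$ on a given set of variables, $\theta[a]$ is the vector with entries $(x\theta)[a]$.

\subsection{h-Height}

\begin{definition}[Bounded Unifier \cite{EL}]
The \emph{$h$-height} $h_h(t)$ is the largest number of occurrences of $h$ on a path from the root of $t$ to a leaf. A unifier $\theta$ of $\Gamma$ is \emph{$\kappa$-bounded} if $h_h(s\theta)\le\kappa$ and $h_h(t\theta)\le\kappa$ for all $s\ueq t$ in $\Gamma$.
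\end{definition}

The identities of ACh preserve $h$-height, and
\[
h_h(t)=\max\{\deg t[a]+h_h(a)\mid t[a]\ne0\}.
\]
Passing to a subterm cannot increase the $h$-height, and applying a substitution cannot decrease it.

\begin{definition}[Complete Set]
A set of unifiers of $\Gamma$ is \emph{$\kappa$-complete} if every $\kappa$-bounded unifier of $\Gamma$ is an instance on $\Var(\Gamma)$ of one of its members.
\end{definition}

\begin{definition}[Weakly Bounded Unifier]
The \emph{rigid height} $h_r(t)$ is the largest $i$ such that the normal form of $t$ has a subterm $h^i(a)$ with $a$ rigid. It is $0$ if there is no such subterm. A unifier $\theta$ of $\Gamma$ is \emph{weakly $\kappa$-bounded} if $h_r(s\theta)\le\kappa$ and $h_r(t\theta)\le\kappa$ for all $s\ueq t$ in $\Gamma$.
\end{definition}

Thus $h_r(t)\le\kappa$ iff, for each rigid $a$ with $t[a]\ne0$, we have $\deg t[a]\le\kappa$ and all arguments of $a$ have rigid height at most $\kappa$. By (N2), passing to a subterm cannot increase the rigid height. Since $h_r(t)\le h_h(t)$, every $\kappa$-bounded unifier is weakly $\kappa$-bounded.

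\section{Inference System}

\subsection{Problem Format}

We first flatten $\Gamma$. For each subterm $t$ of $\Gamma$ take a variable $x_t$, which is $t$ itself if $t$ is a variable and is fresh otherwise. Here subterms are distinguished syntactically. Let $V$ be the set of these variables, so $|V|\le n$. The flattened problem consists of the set $L$ of \emph{linear equations}
\[
x_{s+t}\ueq x_s+x_t,\qquad x_{h(t)}\ueq h(x_t),\qquad x_s\ueq x_t\quad(\text{for } s\ueq t\text{ in }\Gamma),
\]
and of the \emph{free equations} $x_{f(t_1,\dots,t_k)}\ueq f(x_{t_1},\dots,x_{t_k})$ for free $f$. Let $F\subseteq V$ be the set of left sides of the free equations.

Every unifier $\theta$ of $\Gamma$ extends to a unifier of the flattened problem by $x_t\theta=t\theta$, and every unifier of the flattened problem has this form on $V$. We identify the two. By the remarks on subterms, $\theta$ is $\kappa$-bounded iff $h_h(x\theta)\le\kappa$ for all $x\in V$. It is weakly $\kappa$-bounded iff $h_r(x\theta)\le\kappa$ for all $x\in V$.

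\subsection{Inference Rules}

Each rule is applied once, in the order given. The first two rules branch over all possible choices.

\subsubsection{Decomposition}

This rule chooses which free subterms of $\Gamma$ are to be identified.

\rulebox{Decomposition}{Choose a partition $\calP$ of $F$ such that the free equations of the variables in a block all have the same symbol. Form $L_\calP$ by adding to $L$ the equations $y_i\ueq y'_i$, for all free equations $x\ueq f(y_1,\dots,y_k)$ and $x'\ueq f(y'_1,\dots,y'_k)$ with $x,x'$ in the same block.}

Fix a member of each block $B$. The symbol and the arguments of its free equation are called the \emph{symbol} and the \emph{arguments of $B$}.

\subsubsection{Selection}

A \emph{column} is a vector $\gamma\in\N[X]^V$ that satisfies $L_\calP$ when $h$ is read as multiplication by $X$. It is a \emph{$B$-column} if $\gamma_x=1$ for $x\in B$ and $\gamma_x=0$ for $x\in F\setminus B$. It is \emph{flexible} if it is nonzero and $\gamma_x=0$ for all $x\in F$. A column of either kind is \emph{minimal} if it is $\le$-minimal among the columns of that kind (for the same $B$, in the first case).

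A \emph{scheme} consists of a partition $\calP$ as above, a $B$-column $\gamma^B$ for each $B\in\calP$, and a finite, possibly empty set $S$ of flexible columns.

\rulebox{Selection}{Choose a scheme with partition $\calP$ whose columns are all minimal and of degree at most $\kappa$.}

\subsubsection{Zero Check and Occur Check}

The theory has no unit element, so every variable needs at least one summand. Also, no atom can lie properly inside itself. Write $B\to B'$ if $\gamma^{B'}_y\ne0$ for some argument $y$ of $B$.

\rulebox{Zero Check}{Fail if there is an $x\in V$ at which all columns of the scheme are zero.}
\rulebox{Occur Check}{Fail if $\to$ has a cycle, including a loop $B\to B$.}

A scheme that passes both checks is \emph{valid}.

\subsubsection{Variable Elimination}

\rulebox{Variable Elimination}{Take a fresh variable $v_g$ for each $g\in S$. Define $\sigma$ on $V$ by
\[
x\sigma=\sum_{B\in\calP}\gamma^B_x\cdot a_B+\sum_{g\in S}g_x\cdot v_g,\qquad a_B=f(y_1\sigma,\dots,y_k\sigma),
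\]
where $f$ and $y_1,\dots,y_k$ are the symbol and the arguments of $B$.}

This defines a substitution for every valid scheme. Indeed, the sums are nonempty, and $a_B$ depends only on the $a_{B'}$ with $B\to B'$.

\subsubsection{Bound Check}

\rulebox{Bound Check}{Fail if $h_h(x\sigma)>\kappa$ for some $x\in V$.}

The terms need not be written out for this test. The number $h_h(a_B)$ is the maximum of $h_h(y\sigma)$ over the arguments $y$ of $B$, or $0$ if there are none, and
\begin{equation}\label{eq:height}
h_h(x\sigma)=\max\bigl(\{\deg\gamma^B_x+h_h(a_B)\mid\gamma^B_x\ne0\}\cup\{\deg g_x\mid g\in S,\ g_x\ne0\}\bigr).
\end{equation}

\begin{example}
Let $\Gamma=\{h(x)\ueq y+h(f(z))\}$ and $\kappa=1$. There is one block $B=\{x_{f(z)}\}$. A column is determined by its entries at $x,y,z,x_{f(z)}$. The only minimal $B$-column is $(1,0,0,1)$. The minimal flexible columns of degree at most $1$ are $g=(1,X,0,0)$, $g'=(0,0,1,0)$ and $g''=(0,0,X,0)$. The choice $S=\{g'\}$ fails Zero Check at $y$. The choice $S=\{g,g''\}$ fails Bound Check, because it produces $h(f(h(v_{g''})))$. The choice $S=\{g,g'\}$ gives
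$\{x\mapsto f(v_{g'})+v_g,\ y\mapsto h(v_g),\ z\mapsto v_{g'}\}$.
\end{example}

\rulebox{Algorithm 1}{\textbf{Input:} a problem $\Gamma$ and a bound $\kappa$.\par
\textbf{Output:} a set $\Sigma$ of substitutions.\par
1. Flatten $\Gamma$.\par
2. Apply Decomposition and Selection in all possible ways.\par
3. On each branch, apply Zero Check, Occur Check, Variable Elimination and Bound Check.\par
4. Return the substitutions of the branches that do not fail, restricted to $\Var(\Gamma)$.}

\section{Proof of Correctness}

We prove termination, with an explicit time bound, and then soundness and completeness. Throughout, $N=n(\kappa+1)$.

\subsection{Termination}

\begin{lemma}\label{lem:small}
All coefficients of a minimal column of degree at most $\kappa$ are smaller than $6^N$.
\end{lemma}

\begin{proof}
Identify a vector of degree at most $\kappa$ with the list of its at most $N$ coefficients. Comparing coefficients turns $L_\calP$ into a homogeneous integer system whose rows have $\ell_1$-norm at most $3$. For flexible columns, add rows saying that the entries on $F$ vanish. For $B$-columns, add rows saying that the entries on $F\setminus B$ vanish and that those on $B$ are one and the same constant polynomial. These rows have norm at most $2$.

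In both cases a minimal column $\gamma$ is a minimal nonzero solution of the system over $\N$. For a $B$-column, this holds because in a decomposition of $\gamma$ into two nonzero solutions, one of the two would be a smaller $B$-column.

By Cramer's rule, each extreme ray of the cone of nonnegative real solutions is spanned by an integer vector whose nonzero entries are absolute values of minors of the system. These are at most $3^N$. By Carath\'eodory's theorem, $\gamma=\sum_j\lambda_jr_j$ for at most $N$ such vectors $r_j$ and reals $\lambda_j\ge0$. If some $\lambda_j\ge1$, then $r_j\le\gamma$, and $\gamma=r_j$ by minimality. Otherwise all coefficients of $\gamma$ are smaller than $N3^N<6^N$.
\end{proof}

\begin{theorem}[Termination]\label{thm:term}
Algorithm 1 can be carried out in time $2^{2^{O(n^2(\kappa+1)^2)}}$.
\end{theorem}

\begin{proof}
There are at most $n^n$ partitions. For each of them, Lemma~\ref{lem:small} leaves at most $6^{N^2}$ candidate vectors, and the minimal columns are found by testing and comparing these. Hence there are at most $n^n\cdot6^{nN^2}\cdot2^{6^{N^2}}$ branches. On one branch, each $x\sigma$ has $2^{O(N^2)}$ summands, and free symbols are nested at most $n$ deep. So the branch can be checked and its output written in time $2^{O(nN^2)}$. The total is $2^{2^{O(N^2)}}$.
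\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
The substitution $\sigma$ of any valid scheme is a unifier. The columns need not be minimal or of bounded degree.
\end{lemma}

\begin{proof}
Each vector $\sigma[a]$ is a sum of columns of the scheme, possibly an empty sum. By (N1) and (N2), $\sigma$ satisfies $L_\calP$. Let $x\ueq f(y'_1,\dots,y'_k)$ be a free equation, where $x\in B$, and let $y_1,\dots,y_k$ be the arguments of $B$. The only column of the scheme that is nonzero at $x$ is $\gamma^B$, and $\gamma^B_x=1$. So $x\sigma=a_B=f(y_1\sigma,\dots,y_k\sigma)$. Finally, $y_i\sigma=y'_i\sigma$ because $\sigma$ satisfies $L_\calP$.
\end{proof}

Lemma~\ref{lem:sound} and Bound Check give the following.

\begin{theorem}[Soundness]\label{thm:sound}
Every member of $\Sigma$ is a $\kappa$-bounded unifier of $\Gamma$.
\end{theorem}

\subsection{Completeness}

\begin{lemma}\label{lem:complete}
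Let $\theta$ be any unifier. There is a valid scheme with minimal columns such that:
\begin{enumerate}
\item $\theta$ is an instance on $V$ of the substitution $\sigma$ of the scheme;
\item each $\gamma^B$ satisfies $\gamma^B\le\theta[a]$ for some rigid atom $a$;
\item each $g\in S$ satisfies $g\le\theta[a]$ for some atom $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x,x'\in F$ in the same block iff $x\theta=x'\theta$. Let $b_B$ be the common value on the block $B$. The $b_B$ are distinct rigid atoms. By (N3), this partition $\calP$ is allowed and $\theta$ satisfies $L_\calP$. Hence $\theta[b_B]$ is a $B$-column, and every other $\theta[a]$ is zero or flexible.

Choose a minimal $B$-column $\gamma^B\le\theta[b_B]$. The difference $\theta[b_B]-\gamma^B$ is zero or flexible. Every flexible column is a sum of minimal ones, by induction on the sum of its coefficients. So there are a finite set $S$ of minimal flexible columns and numbers $m_{a,g}\in\N$ with
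\begin{equation}\label{eq:dec}
\theta[b_B]=\gamma^B+\sum_{g\in S}m_{b_B,g}\,g,\qquad
\theta[a]=\sum_{g\in S}m_{a,g}\,g\quad\text{for all other atoms }a.
\end{equation}
We keep in $S$ only those $g$ for which some $m_{a,g}$ is positive. This gives (2) and (3).

The scheme passes Zero Check because each $x\theta$ has a nonzero coefficient. For Occur Check, consider the largest number of free symbols on a path of a term, which is invariant under ACh. If $B\to B'$, then $b_{B'}$ occurs in the normal form of an argument of $b_B$. So this number is smaller for $b_{B'}$ than for $b_B$, and $\to$ has no cycle.

Define $v_g\eta=\sum_a m_{a,g}\cdot a$, which is a finite nonempty sum. Suppose that $x\in V$, and that $a_B\eta=b_B$ for all $B$ with $\gamma^B_x\ne0$. Then \eqref{eq:dec} gives
\[
x\sigma\eta=\sum_B\gamma^B_x\cdot b_B+\sum_a\sum_{g\in S}m_{a,g}\,g_x\cdot a=x\theta.
\]
Applying this to the arguments of $B$ shows, by induction along $\to$, that $a_B\eta=b_B$ for every $B$. It therefore applies to every $x\in V$, which proves (1).
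\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
The set $\Sigma$ is $\kappa$-complete for $\Gamma$.
\end{theorem}

\begin{proof}
If $\theta$ is $\kappa$-bounded, then every $\theta[a]$ has degree at most $\kappa$. So Selection can choose the scheme of Lemma~\ref{lem:complete}. It passes Bound Check because $h_h(x\sigma)\le h_h(x\theta)\le\kappa$ for $x\in V$.
\end{proof}

\section{Complexity}

\subsection{Number of Unifiers}

The bound of Theorem~\ref{thm:term} is optimal in $n$ and $\kappa$ simultaneously, up to the constant in the top exponent. For $m\ge1$, let $\Delta_m$ be the problem
\[
u_j\ueq u_{j-1}+u_{j-1}\quad(1\le j\le m),\qquad h(u_0)+y_1+\dots+y_m\ueq u_m+z.
\]
It has size $6m+5$ and contains no free symbols.

\begin{theorem}\label{thm:count}
If $m\kappa\ge32$, then every $\kappa$-complete set of unifiers of $\Delta_m$ has at least $2^{2^{m^2\kappa^2/4}}-1$ members.
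\end{theorem}

\begin{proof}
Let $b=2^m$ and $p=m\kappa$. Read over $\N[X]$, with $y=y_1+\dots+y_m$, the problem says that $u_j=2^ju_0$ and $(X-b)u_0=z-y$. Every nonzero solution has $z\ne0$. Indeed, $z=0$ gives $y(b)=0$, hence $y=0$ and $u_0=0$.

Let $z=X^\kappa$. Take any $y_1,\dots,y_m\in\N[X]$ of degree less than $\kappa$, with positive constant terms and with $y(b)=b^\kappa$. Then $u_0=(z-y)/(X-b)$ is an integer polynomial of degree $\kappa-1$. For $i<\kappa$ its coefficients are
\[
\co{u_0}{i}=b^{-i-1}\sum_{l\le i}\co{y}{l}\,b^l>0.
\]
So we obtain a solution with no zero entry. Let $H$ be the set of these solutions.

To count them, write $y_j=1+\sum_{i<\kappa}e_{j,i}X^i$. For $(j,i)\ne(1,0)$, choose any integer $e_{j,i}$ with $0\le e_{j,i}<b^{\kappa-i}/(2p)$. These contribute less than $b^\kappa/2$ to $y(b)$, and $m\le b^\kappa/2$. Hence a unique $e_{1,0}\in\N$ makes $y(b)=b^\kappa$. Multiplying the numbers of choices gives
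\[
\log_2|H|\ \ge\ m\Bigl(\frac{m\kappa(\kappa+1)}2-\kappa\Bigr)-p\log_2(2p)\ \ge\ \frac{p^2}2-p\log_2(4p)\ \ge\ \frac{p^2}4,
\]
where the last step uses $p\ge32$.

For nonempty $S\subseteq H$, the substitution $x\theta_S=\sum_{g\in S}g_x\cdot v_g$ is a $\kappa$-bounded unifier of $\Delta_m$. Suppose that $\theta_S=\sigma\eta$ on $\Var(\Delta_m)$, where $\sigma$ is a unifier. We claim that $S$ is exactly the set of nonzero vectors $\sigma[a]$. By (N2), each $g\in S$ satisfies
\[
g=\sum_{a:\ \sigma[a]\ne0}(a\eta)[v_g]\;\sigma[a].
\]
Evaluate the $z$-entries at $X=1$. The left side gives $1$, and each $\sigma[a]$ gives at least $1$, since it is a nonzero solution. So exactly one of the factors $(a\eta)[v_g]$ is nonzero, and it is a power of $X$. This power is $1$ because the $y_1$-entry of $g$ has a positive constant term. Thus $g=\sigma[a]$ for this $a$.

Conversely, let $\sigma[a]\ne0$ and choose $a'$ with $(a\eta)[a']\ne0$. Then $\theta_S[a']\ne0$, so $a'=v_g$ for some $g\in S$. By the previous paragraph, $\sigma[a]=g$. This proves the claim. Consequently the $2^{|H|}-1$ sets $S$ require different unifiers $\sigma$.
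\end{proof}

\subsection{Upper Bound for Solvability}

\begin{lemma}\label{lem:upper}
The existence of a $\kappa$-bounded unifier can be decided in nondeterministic time polynomial in $n$ and $\kappa$.
\end{lemma}

\begin{proof}
Guess a scheme with $|S|\le n$ whose columns have degree at most $\kappa$ and coefficients smaller than $6^N$. This takes $O(nN^2)$ bits. Verify that it is a valid scheme, and perform Bound Check by \eqref{eq:height}. Minimality is not tested. If all tests succeed, Lemma~\ref{lem:sound} gives a $\kappa$-bounded unifier.

Conversely, if such a unifier exists, then some branch of Algorithm 1 succeeds. Its coefficients are smaller than $6^N$ by Lemma~\ref{lem:small}. For each $x\in V$, keep one $g\in S$ with $g_x\ne0$ if there is one, and discard the rest of $S$. The scheme remains valid, and by \eqref{eq:height} no height increases. So some guess succeeds.
\end{proof}

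\subsection{Lower Bound for Solvability}

A \emph{linear system} is a finite set of equations $\sum_ip_iY_i=q$ with $p_i,q\in\Z[X]$, whose unknowns $Y_i$ range over $\N[X]$. A polynomial is \emph{binary} if all its coefficients are $0$ or $1$.

\begin{lemma}\label{lem:shift}
There is a linear system $\mathit{Shift}(Z,P,Q)$, with auxiliary unknowns, that has the following properties.
\begin{enumerate}
\item In every solution, $Z$ is a power of $X$ and $Q=ZP$.
\item If $Z$ is a power of $X$, $P$ is binary, and both have degree at most $D$, then $(Z,P,ZP)$ extends to a solution of degree at most $7D+6$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first list some conditions that linear systems can express. Each use has its own auxiliary unknowns.
\begin{itemize}
\item $Y\le Y'$ is expressed by $Y'=Y+U$.
\item For a fixed monic $q$, the congruence $Y\equiv Y'\pmod q$ is expressed by $Y-Y'=q\,(U-U')$. Here $U$ and $U'$ can be taken of degree at most that of $(Y,Y')$. With $q=X-b$, this expresses $Y(b)=Y'(b)$ for a fixed integer $b$.
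\item $Y$ is a power of $X$ iff $Y(1)=1$.
\item $Y$ is binary iff $Y\le J$ and $(X-1)J=U-1$ for some $J$ and some power $U$ of $X$. The degree needed exceeds that of $Y$ by at most one.
\end{itemize}
Comparing values and derivatives at $1$, we also have
\begin{equation}\label{eq:exp}
X^a+eX^j\equiv X^l+e\pmod{(X-1)^2}\quad\Longleftrightarrow\quad l=a+ej.
\end{equation}

Next, for a power $Z=X^a$, we express that $T=kZ$ for some $k\in\N$. The system $\mathit{Mult}(T,Z)$ says that $W,W_2,W_3,W_6$ are powers of $X$, and that
\begin{gather*}
Z+eW\equiv W_e+e\pmod{(X-1)^2}\qquad(e=2,3,6),\\
T'(2)=W_6(2),\qquad T'(4)=W_3(4),\qquad T'(8)=W_2(8),\qquad T\le T'.
\end{gather*}
Let $W=X^j$. By \eqref{eq:exp}, $W_e=X^{a+ej}$. So the three evaluations say that $T'(b)=64^jb^a$ for $b=2,4,8$. It follows that
\[
\sum_i\co{T'}{i}\,2^i\,(2^i-2^a)^2=T'(8)-2^{a+1}T'(4)+4^aT'(2)=0.
\]
All summands on the left are nonnegative, so $\co{T'}{i}=0$ for $i\ne a$. Hence $T=kX^a$ for some $k\in\N$. Conversely, if $T=kX^a$ with $k\le64^j$, then $W=X^j$ and $T'=64^jX^a$ give a solution of degree at most $a+6j$.

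Finally, $\mathit{Shift}(Z,P,Q)$ says that $Z$ is a power of $X$, that $P$ and $Q$ are binary, and that
\[
\mathit{Mult}(K,1),\qquad\mathit{Mult}(T,Z),\qquad K(2)=P(2),\qquad T(1)=K(1),\qquad Q(2)=T(2).
\]
In any solution, $K$ is the constant $P(2)$, and therefore $T=P(2)\,Z$. So $Q(2)=P(2)Z(2)$. The binary polynomials $Q$ and $ZP$ have the same value at $2$, so they are equal. This proves (1). For (2), we have $P(2)<2^{D+1}$, so $j=D+1$ works in both copies of $\mathit{Mult}$.
\end{proof}

We now encode computations. A \emph{machine} is a nondeterministic Turing machine with one tape, whose cells are numbered $0,1,2,\dots$. Its alphabet contains $1$ and the blank $0$. A transition $\tau$ leaves a state, reads a symbol, writes a symbol, moves by $d(\tau)\in\{-1,1\}$, and enters a state. An \emph{input} is a word $w=w_0w_1\cdots$ over $\{0,1\}$ with $w_0=1$. The machine starts in state $q_0$ on cell $0$, with $w$ followed by blanks on the tape. It accepts if it can execute a transition that enters the accepting state. Put $p_w=\sum_iw_iX^i$.

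\begin{lemma}\label{lem:machine}
For every machine $M$ there is a linear system $\Lambda_M$, with a distinguished unknown $I_1$, such that for every input $w$:
\begin{enumerate}
\item if $\Lambda_M$ has a solution with $I_1=p_w$, then $M$ accepts $w$;
\item if $M$ accepts $w$ in $\ell$ steps, then $\Lambda_M$ has a solution with $I_1=p_w$ of degree $O((\ell+|w|)^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The main unknowns are $Z,E,I_0,I_1$, an unknown $R_a$ for each tape symbol $a$, and an unknown $P_\tau$ for each transition $\tau$. Put $I_a=0$ for the other tape symbols, and abbreviate
\[
A_a=R_a+\sum_{\tau\text{ reads }a}P_\tau.
\]
Each product $ZR_a$ or $ZP_\tau$ below stands for a new unknown, defined by a copy of $\mathit{Shift}$. Let $\delta_q$ be $1$ if $q=q_0$ and $0$ otherwise. The system consists of these copies and of the following conditions, for all symbols $a$ and states $q$:
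\begin{gather}
Z(1)=1,\qquad X(X-1)(I_0+I_1)=Z-X,\label{eq:init}\\
A_a\le I_a+ZR_a+\sum_{\tau\text{ writes }a}ZP_\tau,\label{eq:tape}\\
X\sum_{\tau\text{ leaves }q}P_\tau\le\delta_qX+\sum_{\tau\text{ enters }q}X^{1+d(\tau)}\,ZP_\tau,\label{eq:state}\\
E(1)=1,\qquad E\le\sum_{\tau\text{ enters the accepting state}}P_\tau.\label{eq:acc}
\end{gather}

\emph{Proof of (2).} Let $\tau_0,\dots,\tau_{\ell-1}$ be an accepting computation, where $\tau_i$ is executed on cell $j_i$. Put $\rho=\ell+|w|+1$, $Z=X^\rho$ and $I_0=1+X+\dots+X^{\rho-2}-p_w$. Let $P_\tau$ be the sum of $X^{i\rho+j_i}$ over all $i$ with $\tau_i=\tau$. Let $R_a$ be the sum of $X^{i\rho+j}$ over all $i<\ell$ and $j\le\rho-2$ such that $j\ne j_i$ and cell $j$ holds $a$ after $i$ steps. Let $E=X^{(\ell-1)\rho+j_{\ell-1}}$.

Conditions \eqref{eq:init} and \eqref{eq:acc} are clear. Condition \eqref{eq:tape} holds because the content of a cell is initial, unchanged from the previous step, or just written. Condition \eqref{eq:state} holds because each transition after the first starts in the state and on the cell reached by its predecessor. All $R_a$ and $P_\tau$ are binary, so Lemma~\ref{lem:shift} applies with $D=\ell\rho$.

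\emph{Proof of (1).} Take a solution. By \eqref{eq:init}, $Z=X^\rho$ with $\rho\ge1$, and $I_0+I_1=\sum_{j\le\rho-2}X^j$. Call the exponent $i\rho+j$, where $0\le j<\rho$, the \emph{position} $(i,j)$, and call $i$ its \emph{row}. Let $C=\sum_aR_a+\sum_\tau P_\tau$. Summing \eqref{eq:tape} over $a$ gives $C\le I_0+I_1+X^\rho C$. By induction on the row,
\begin{equation}\label{eq:one}
C\text{ is binary, and its coefficient is }0\text{ at every position }(i,\rho-1).
\end{equation}

Say that $\tau$ \emph{occurs} at a position if $P_\tau$ has a nonzero coefficient there. Suppose that $\tau$ occurs at the exponent $e$. By \eqref{eq:state}, there are two possibilities. Either $e=0$ and $\tau$ leaves $q_0$, or some $\tau'$ occurs at a position $(i,j)$, enters the state that $\tau$ leaves, and satisfies $e=(i+1)\rho+j+d(\tau')$. In the second case, \eqref{eq:one} gives $0\le j\le\rho-2$ and excludes $j+d(\tau')\in\{-1,\rho-1\}$. So $e$ is the position $(i+1,\,j+d(\tau'))$.

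By \eqref{eq:one}, at most one transition occurs at any position. Induction now shows that each row has at most one occurrence, and that an occurrence in row $i+1$ requires one in row $i$. By \eqref{eq:acc}, an accepting transition occurs in some row $k$. For $i\le k$, let $\tau_i$ occur at $(i,j_i)$. Then $j_0=0$, the transition $\tau_0$ leaves $q_0$, consecutive states match, and $j_{i+1}=j_i+d(\tau_i)$.

It remains to check the symbols read. We show by induction on $i\le k$ that $\tau_0,\dots,\tau_{i-1}$ can be executed, and that afterwards cell $j$ holds $a$ whenever $A_a$ is nonzero at $(i,j)$. For $i=0$ this follows from \eqref{eq:tape} and $I_1=p_w$. The statement for $i$, applied at $j_i$, shows that $\tau_i$ can be executed.

Now let $A_a$ be nonzero at $(i+1,j)$. By \eqref{eq:tape}, either a transition that writes $a$ occurs at $(i,j)$, or $R_a$ is nonzero there. In the first case that transition is $\tau_i$. In the second case cell $j$ held $a$ by induction, and $j\ne j_i$ by \eqref{eq:one}, so the cell is unchanged. This completes the induction. Hence $\tau_0,\dots,\tau_k$ is an accepting computation.
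\end{proof}

An unknown of a linear system may be $0$, whereas a term is never empty. The next lemma removes this difference with a single constant $c$.

\begin{lemma}\label{lem:transfer}
For every machine $M$ there is a problem $\Gamma_M$ over $\{+,h,c\}$, with a distinguished variable $x$, such that for every input $w$ the problem $\Gamma_{M,w}=\Gamma_M\cup\{x\ueq p_w\cdot c\}$ satisfies:
\begin{enumerate}
\item if $\Gamma_{M,w}$ has any unifier, then $M$ accepts $w$;
\item if $M$ accepts $w$ in $\ell$ steps, then $\Gamma_{M,w}$ has a $\kappa$-bounded unifier with $\kappa=O((\ell+|w|)^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each unknown $Y$ of $\Lambda_M$ other than $I_1$, take variables $y^+,y^-,y^0$ and the equation
\[
y^++y^++c\ueq y^-+y^-+y^0.
\]
In each equation of $\Lambda_M$, formally replace $Y$ by $y^+-y^-$, the unknown $I_1$ by $x$, and the right side $q$ by $q\cdot c$. Expand, reading $X$ as $h$. Move negative summands to the other side, and add $c$ to both sides. The resulting equations, together with those displayed, form $\Gamma_M$.

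Let $\theta$ unify $\Gamma_{M,w}$. Put $I_1=(x\theta)[c]=p_w$ and $Y=(y^+\theta)[c]-(y^-\theta)[c]\in\Z[X]$. By (N2), these values satisfy the equations of $\Lambda_M$. Moreover $2Y+1=(y^0\theta)[c]\in\N[X]$. Since $Y$ has integer coefficients, this forces $Y\in\N[X]$. So (1) follows from Lemma~\ref{lem:machine}.

Conversely, a solution of $\Lambda_M$ with $I_1=p_w$ gives the unifier
\[
x\mapsto p_w\cdot c,\qquad y^+\mapsto(Y+1)\cdot c,\qquad y^-\mapsto c,\qquad y^0\mapsto(2Y+1)\cdot c.
\]
If the solution has degree $D$, the instantiated equations have $h$-height at most $D+O(1)$. This proves (2).
\end{proof}

\begin{theorem}[Complexity]\label{thm:main}
Deciding whether $\Gamma$ has a $\kappa$-bounded unifier is NP-complete for unary $\kappa$ and NEXPTIME-complete for binary $\kappa$. In each case there is a fixed problem $\Gamma_0$ over $\{+,h,c\}$ such that hardness already holds for the problems $\Gamma_0\cup\{x\ueq t\}$, where the input is $\kappa$ and a ground term $t$ over $\{+,h,c\}$.
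\end{theorem}

\begin{proof}
Membership follows from Lemma~\ref{lem:upper}. For hardness, take a NEXPTIME-complete language over $\{0,1\}$. Encode its words by $0\mapsto10$ and $1\mapsto11$, and prefix a $1$, so that a machine can find the end of its input. There are a machine $M$ and a polynomial $p$ such that $M$ accepts an encoded word $w$ iff the original word is in the language, and then does so within $2^{p(|w|)}$ steps.

Let $\Gamma_0=\Gamma_M$, $t=p_w\cdot c$ and $\kappa=K(2^{p(|w|)}+|w|)^2$, where $K$ is a sufficiently large constant. The term $t$ and the binary representation of $\kappa$ are computable in polynomial time. By Lemma~\ref{lem:transfer}, a $\kappa$-bounded unifier exists iff $M$ accepts $w$.

For unary $\kappa$, start from an NP-complete language and replace $2^{p(|w|)}$ by $p(|w|)$.
\end{proof}

\section{Weakly Bounded Unification}

We now drop the bound on the applications of $h$ to variables. This can change the answer, even if the weak bound is $0$ and the ordinary bound is exponentially large. We use the following form of P\'olya's theorem \cite[Theorem 56]{HLP}: if $q\in\R[X]$ is positive on $(0,\infty)$, then $(1+X)^jq$ has nonnegative coefficients for all sufficiently large $j$.

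\begin{example}
Let $k=4^m$. Express $w=k\cdot x$ by $2m$ doubling equations, and add
\[
h(h(w))+w+h(x)\ueq h(w)+h(w)+y.
\]
This problem has size $O(m)$. It says that $y=q\cdot x$, where $q=kX^2-(2k-1)X+k$. Since $q$ is positive on $(0,\infty)$, taking $x\mapsto(1+X)^j\cdot v$ for large $j$ gives a weakly $0$-bounded unifier.

The polynomial $q$ has a root $\zeta=e^{\mathrm{i}\varphi}$ with $0<\varphi<\pi$ and $\sin(\varphi/2)=2^{-m-1}$, so $\varphi\le\pi2^{-m-1}$. For any unifier $\theta$, every coefficient $(y\theta)[a]$ vanishes at $\zeta$. A nonzero polynomial in $\N[X]$ of degree $D<\pi/\varphi$ cannot do so, because $1,\zeta,\dots,\zeta^D$ lie in an open half-plane bounded by a line through $0$. Hence there is no $\kappa$-bounded unifier for $\kappa<2^{m+1}$.
\end{example}

Finite complete sets are not available for the weak bound. The unifiers $\theta_S$ of $\Delta_1$ in Theorem~\ref{thm:count} are weakly $0$-bounded for every $\kappa$, and no finite set of unifiers covers them all. This is related to Baader's result that the theory with a unit has unification type zero \cite{Baa}. We can nevertheless decide solvability.

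The next lemma is a form of the one-variable case of the criterion in \cite{EMT}. We include a proof of the form we need. For a real vector, ``$>0$'' means that all entries are positive.

\begin{lemma}\label{lem:pos}
Let $A$ be a matrix with $k\ge1$ columns whose entries are integer polynomials of degree at most $1$. Let the columns of $G$ be a $\Q$-basis of $\{v\in\Q[X]^k\mid Av=0,\ \deg v\le k\}$. Then $Av=0$ has a solution in $(\N[X]\setminus\{0\})^k$ iff
\begin{equation}\label{eq:pos}
\text{for every real }r>0\text{ there is a real vector }u\text{ with }G(r)u>0.
\end{equation}
This can be decided in time exponential in a polynomial in the size of $A$.
\end{lemma}

\begin{proof}
\emph{Necessity.} Let $v$ be such a solution and let $r>0$, so that $v(r)>0$. Delete dependent rows of $A$ over $\Q(X)$. Among the nonzero maximal minors, choose one, $\mu$, with the least order of vanishing $\nu$ at $r$. Let $J$ be its set of column indices. If no row remains, take $\mu=1$ and $J=\emptyset$.

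For $j\notin J$, Cramer's rule gives a solution with entry $\mu$ at $j$, entry $0$ at the other indices outside $J$, and signed maximal minors on $J$. Dividing it by $(X-r)^\nu$ gives a real polynomial solution $b_j$ of degree at most $k$. So $b_j$ is a real linear combination of the columns of $G$. We have
\[
\frac{\mu}{(X-r)^\nu}\,v=\sum_{j\notin J}v_jb_j,
\]
because both sides are solutions and they agree outside $J$. The factor on the left is nonzero at $r$. So $v(r)$ lies in the column space of $G(r)$.

\emph{Sufficiency.} Assume \eqref{eq:pos}. Say that a vector $u$ of functions \emph{works} at $r$ if $G(r)u(r)>0$. Order the field $\Q(X)$ by the sign at small positive arguments. Gordan's theorem holds over every ordered field. It gives either a vector $u$ with $Gu>0$, or a nonzero nonnegative vector $w$ with $w^{\mathsf T}G=0$. The second case contradicts \eqref{eq:pos} for small $r$. Multiplying $u$ by the square of a common denominator, we get a vector $u_0$ over $\Q[X]$ that works for all small $r>0$. Ordering by the sign at large arguments likewise gives a vector $u_\infty$ over $\Q[X]$ that works for all large $r$.

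Choose an integer $R\ge1$ such that $u_0$ works on $(0,1/R]$ and $u_\infty$ works on $[R,\infty)$. By \eqref{eq:pos} and a partition of unity, some continuous vector works on $[1/(4R),4R]$. By Weierstrass approximation, so does a vector $u_1$ over $\Q[X]$. We claim that, for large $e$,
\[
u=(2RX)^{-e}u_0+u_1+\Bigl(\frac{X}{2R}\Bigr)^{e}u_\infty
\]
works on $(0,\infty)$. Consider the three corresponding summands of an entry of $G(r)u(r)$. Below, $\delta,K,d$ are positive constants independent of $e$, and $e\ge d$.
\begin{itemize}
\item On $[1/(4R),4R]$, the middle summand is at least $\delta$. At each point, each outer summand is either positive or at most $K2^{-e}$ in absolute value.
\item On $(0,1/(4R)]$, the first summand is at least $\delta r^d(2Rr)^{-e}\ge\delta(2R)^{-d}2^{e-d}$. The other two are at most $K$ in absolute value.
\item On $[4R,\infty)$, the last summand is at least $\delta(r/(2R))^e\ge\delta(2R)^{-d}2^{e-d}r^d$. The other two are at most $Kr^d$ in absolute value.
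\end{itemize}
This proves the claim. Thus $X^eGu\in\Q[X]^k$ is a solution whose entries are positive on $(0,\infty)$. Multiplying by a large power of $1+X$ and clearing denominators gives a solution in $(\N[X]\setminus\{0\})^k$.

\emph{Running time.} Gaussian elimination computes $G$ in polynomial time. Condition \eqref{eq:pos} is a sentence over the reals with two quantifier blocks and with polynomial size and degree. Sentences with a fixed number of quantifier blocks are decidable in singly exponential time \cite{Ren}.
\end{proof}

\begin{theorem}\label{thm:weak}
For problems with arbitrary free symbols, the existence of a weakly $\kappa$-bounded unifier is decidable. It is NEXPTIME-complete when $\kappa$ is given in binary.
\end{theorem}

\begin{proof}
Guess a partition $\calP$ as in Decomposition, a $B$-column $\gamma^B$ of degree at most $\kappa$ with coefficients smaller than $6^N$ for each block, and a set $W\subseteq V\setminus F$. Accept if the following tests succeed:
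\begin{enumerate}
\item the relation $\to$ has no cycle;
\item for each $x\in V\setminus W$, some $\gamma^B_x$ is nonzero;
\item $W$ is empty, or there is a column $g$, of any degree, that is nonzero exactly on $W$.
\end{enumerate}
The last test is Lemma~\ref{lem:pos}, applied to $L_\calP$ with the variables outside $W$ set to $0$. It takes time $2^{n^{O(1)}}$, independently of $\kappa$. Everything else takes time polynomial in $n$ and $\kappa$.

Suppose that a guess is accepted. With $S=\{g\}$, or $S=\emptyset$ if $W$ is empty, we have a valid scheme. Its substitution $\sigma$ is a unifier by Lemma~\ref{lem:sound}. The rigid atoms with nonzero coefficient in $x\sigma$ are the $a_B$ with $\gamma^B_x\ne0$. Their coefficients are sums of entries $\gamma^B_x$, and so have degree at most $\kappa$. Induction along $\to$ gives $h_r(a_B)\le\kappa$ for all $B$, and hence $h_r(x\sigma)\le\kappa$ for all $x\in V$.

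Conversely, let $\theta$ be weakly $\kappa$-bounded, and take the scheme of Lemma~\ref{lem:complete}. For rigid $a$, the vector $\theta[a]$ has degree at most $\kappa$. So the minimal columns $\gamma^B$ have degree at most $\kappa$, and Lemma~\ref{lem:small} bounds their coefficients. Let $W$ be the set of variables at which the sum of the members of $S$ is nonzero. This guess is accepted.

For hardness, use the reduction of Theorem~\ref{thm:main}. By Lemma~\ref{lem:transfer}, its positive instances have a $\kappa$-bounded unifier, and its negative instances have no unifier at all.
\end{proof}

\section{Conclusion}

We gave an inference system that computes complete sets of bounded ACh unifiers, with a worst-case running time that is optimal for $\kappa\ge1$ up to the constant in the top exponent. Solvability is NP-complete for a unary bound, as it is for AC, and NEXPTIME-complete for a binary bound. For decidability it is enough to bound the applications of $h$ directly above free symbols, and by Narendran's theorem this remaining bound cannot simply be removed. We have not implemented the algorithms, and we have not classified the weakly bounded problem for unary $\kappa$.

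\end{document}
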